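# Only Fragile Wins Are Hard to Detect: Linear Winning Conditions in Liquid Democracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents in liquid democracy approve several possible delegates, the outcome depends on the selected delegation. Bentert, Boehmer, Rymar, and Tannenberg showed that deciding whether an alternative wins in some delegation is NP-hard, already for plurality with three alternatives. We show that this hardness is confined to wins that few bribes can overturn.

Consider a winning condition given by $m$ linear inequalities in which ballots have integer scores between $0$ and $B$. Examples are being a plurality, approval, Borda, or Condorcet winner. We give a randomized algorithm that, in expected polynomial time, either finds a winning delegation or certifies that every win can be overturned by bribing $\operatorname{poly}(m,B)$ agents. This number does not depend on the size or structure of the electorate. With $\gamma\sqrt m$ bribes, for some constant $\gamma>0$, the task is NP-hard.

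The main tool is a rounding theorem for confluent flows. If every agent that splits its votes holds at most $C$ of them, then a fractional delegation can be turned into an ordinary one while each of the $m$ tallies changes by at most $C\cdot\operatorname{poly}(m,B)$.

## 1 Introduction

In liquid democracy, an agent either casts a ballot or passes its vote, together with all votes it has received, to another agent. Gölz et al. [10] proposed letting agents approve several delegates, one of whom is then selected centrally. This selection can decide the election.

Bentert et al. [4] therefore studied two questions. The first is *winner determination*: does a given alternative win in some delegation? The second is *delegation bribery*: how many agents must change their votes to alter the outcome of a given delegation? For plurality, they proved the first problem NP-hard and solved the second in polynomial time. As future work, they suggested ranked ballots and the search for robust winning delegations.

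In their hard instances, the designated alternative wins only if its rivals tie exactly, so a single bribe destroys the win. This leaves open whether a substantial win can be equally hard to detect. If so, an alternative could have a strong claim to victory that nobody can establish. We show that, for many common rules, an alternative with a sufficiently robust win can always be efficiently shown to be a possible winner.

A natural approach is to let agents split their votes, solve a linear program, and round the solution. The difficulty lies in the rounding. It is not enough to preserve the number of votes for each ballot approximately, because there can be exponentially many different rankings and the errors add up. The usual argument with basic solutions also fails. It leaves at most $m$ splitting agents, but these may hold almost all votes. Capping the votes of every agent prevents this, but then basic solutions can have arbitrarily many splitting agents.

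**Related Work.** Gölz et al. [10] identified delegations with confluent flows. Chen et al. [7] analyzed independent randomized rounding of such flows. Chen et al. [6] showed that a flow to $k$ sinks can be made confluent while the maximum load grows by a factor of at most $1+\ln k$. Hajiaghayi et al. [11] recently showed how to meet prescribed sink loads in polynomial time under a connectivity condition. These results concern the loads of individual sinks, whereas we need to preserve sums over many sinks. To our knowledge, no error bound was known that is polynomial in the number of sums and independent of the number of agents.

Utke and Schmidt-Kraepelin [13] study fractional delegation rules. Tyrovolas et al. [12] study the resolution of ranked delegations, and Alouf-Heffetz et al. [1] study control by changing arcs.

We use several known techniques. Sawtooth moves and the resulting forest structure are due to Chen et al. [6]. The dimension-counting argument goes back to Beck and Fiala [3] and Bárány and Grinberg [2]. Random moves with mean zero are standard in dependent rounding [9]. Our determinant argument is the elliptical potential argument from online learning [8].

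**Our Contribution.** Section 3 proves the rounding theorem. It has two new ingredients. The first is a rounding process whose expected total variation on every arc is proportional to the flow on that arc. The second is a rule that corrects the accumulated error just before it becomes uncorrectable. Each correction reveals a direction in which later errors must be small, so few corrections occur.

Section 4 derives the algorithm for winner determination and the hardness result. Table 1 lists the consequences. The algorithm makes no assumption on the election graph or on voting power. The delegation it returns is winning, but need not itself be robust.

*Table 1: Overview. Here $m$ is the number of rivals or issues. A winning delegation is found in expected polynomial time whenever some win survives $K$ bribes.*

| Winning condition | Sufficient $K$ (Th. 2) | NP-hard for |
|---|---|---|
| Plurality winner | $O(m^6)$ | $K=0$ [4] |
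| Approval winner | $O(m^{12})$ | |
| Borda winner | $O(m^{14}\log^3(2m))$ | |
| Condorcet winner | $O(m^{12})$ | $K=\lfloor\gamma\sqrt m\rfloor$ (Pr. 1) |
| Majorities on $m$ issues | $O(m^{12})$ | $K=\lfloor\gamma\sqrt m\rfloor$ (Pr. 1) |

## 2 Preliminaries

All numerical input is rational. Inequalities between vectors hold coordinatewise.

**Election and Delegation Graphs.** We use the model of Bentert et al. [4], except that sinks represent ballots. An *election graph* is a directed graph $G=(V,A)$ in which every vertex can reach a sink. The $n$ vertices that are not sinks are the *agents*.

A *delegation* selects one outgoing arc per agent without creating a cycle. The vote of an agent follows the selected arcs to a sink. The *voting power* of a vertex is the number of votes that start at or reach it. A *direct voter* is an agent whose selected arc enters a sink.

**Winning Conditions.** Every sink $s$ has a nonnegative *score vector* $b_s$ with $m$ coordinates. The *tally* $z(D)$ of a delegation $D$ is the sum of the score vectors, weighted by the voting powers of the sinks. A *linear winning condition* consists of score vectors in $\{0,\dots,B\}^m$, where $B\ge1$, and a threshold vector $\tau$. A delegation $D$ is *winning* if $z(D)\ge\tau$.

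The following conditions have this form.

- **Scoring rules.** Suppose that the ranks receive integer points between $\alpha$ (first) and $0$ (last). To express that $p$ wins, use one coordinate per rival $r$. A ballot scores $\alpha$ plus the points of $p$ minus the points of $r$, and the threshold is $\alpha n$. This gives $B=2$ for plurality and $B=2m$ for Borda. Approval voting is encoded in the same way with $B=2$.
- **Condorcet winners.** A ballot scores $1$ against $r$ if it prefers $p$ to $r$, and $0$ otherwise. The threshold is $\lfloor n/2\rfloor+1$.
- **Several issues.** If one delegation serves $m$ binary issues, a ballot scores $1$ on each issue where it supports the desired outcome, and $0$ elsewhere. The threshold is again $\lfloor n/2\rfloor+1$.

**Robustness.** A delegation is *$K$-robust* if, for every set $X$ of at most $K$ agents, the votes whose paths avoid $X$ have tally at least $\tau$. In all examples above, every coordinate has a possible ballot of score $0$. Hence a delegation is $K$-robust exactly if it stays winning whenever at most $K$ agents are bribed to cast arbitrary ballots.

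**Flows.** Given *supplies* $w(v)\ge0$ at the agents, a *flow* is a function $\varphi\colon A\to\mathbb R_{\ge0}$ such that the outflow of each agent $v$ equals its inflow plus $w(v)$. The *load* $\varphi(v)$ is the outflow if $v$ is an agent and the inflow if $v$ is a sink. The tally is $z(\varphi)=\sum_s\varphi(s)b_s$.

The *support* consists of the arcs with positive flow. An agent *splits* if at least two arcs of the support leave it. The *width* of a flow is the largest load of a splitting agent, or zero if there is none. A flow is *confluent* if its support is acyclic and no agent splits. For unit supplies, flows are fractional delegations and confluent flows are delegations.

## 3 Rounding Fractional Delegations

In this section, we prove the following theorem.

**Theorem 1.** *Let the score vectors lie in $[0,1]^m$ and take $N$ distinct values. Given a flow $\varphi$ of width at most $C$, one can compute in expected polynomial time a confluent flow $\varphi^*$ with the same supplies, supported within the support of $\varphi$, such that*
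$$\|z(\varphi^*)-z(\varphi)\|_\infty\le\Delta C,\qquad\text{where }\Delta=\min\{N^2,\ O(m^5\log^3(2mN))\}.$$

For example, one delegation can reproduce a fractional delegation on $m$ binary issues up to $O(m^8C)$ votes per issue.

We first cancel all directed cycles of the support, delete the arcs outside it, and scale so that $C=1$. We then replace the outgoing arcs of each splitting agent by a binary tree of new agents with supply zero. This does not increase the width, and confluent flows translate back. Thus, throughout this section, the graph is acyclic with outdegree at most two, and all flows have the same supplies $w$.

### 3.1 Layered Flows

Fix a flow $\varphi$. The *end* of a vertex with positive load is the first splitting agent or sink reached from it along the support, possibly the vertex itself. For a splitting agent $u$, let $\tilde w(u)$ be the total supply of the agents whose end is $u$.

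An arc leaving a splitting agent is a *splitting arc*. If the end of its head is an agent, we call that agent the *slot* of the arc. Otherwise, the arc gets a *terminal slot* of its own.

The flows supported within the support of $\varphi$ correspond to the nonnegative vectors $x$ on the splitting arcs that satisfy
$$\sum_{a\text{ leaves }u}x_a=\tilde w(u)+\sum_{a\text{ has slot }u}x_a\quad\text{for every splitting agent }u.\tag{1}$$
On any other arc, the flow is a nonnegative constant plus the sum of a fixed set of the $x_a$. The tally is an affine function of the inflows of the terminal slots.

The *slot graph* $H$ is an undirected multigraph whose vertices, called slots, are the splitting agents and the terminal slots. For each splitting agent $u$, it has an edge $\bar u$ joining the slots of the two arcs of $u$. So every splitting agent appears both as a slot and as an edge.

We call $\varphi$ *layered* if $H$ is a forest whose components can be ordered such that, for every splitting agent $u$, the component of the edge $\bar u$ strictly precedes the component of the slot $u$. If $\varphi$ is not layered, one of two moves applies.

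- **Cycle move.** Suppose $H$ has a cycle, possibly a loop. Each of its edges shifts $\varepsilon$ flow from one of its arcs to the other, following the direction of the cycle. No slot changes its inflow.
- **Sawtooth move.** Otherwise, there are distinct components $Y_1,\dots,Y_p$ and agents $u_1,\dots,u_p$ such that $Y_i$ contains the edge $\bar u_i$ and the slot $u_{i+1}$, with indices modulo $p$. In each $Y_i$, take the path that begins at an endpoint of $\bar u_i$, avoids that edge, and ends at $u_{i+1}$. Decrease the arc from $u_i$ to the first slot of the path by $\varepsilon$. Let every edge of the path shift $\varepsilon$ from its later slot to its earlier slot. Then the inflow and outflow of each $u_i$ drop by $\varepsilon$, and all other slots keep their inflow.

In both moves, we increase $\varepsilon$ until an arc leaves the support. Both preserve (1) and the tally, and neither increases the load of a splitting agent. Terminal slots are leaves of $H$, so neither move changes an arc with a terminal slot.

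Our first lemma removes the dependence on $n$.

**Lemma 1.** *In polynomial time, a flow can be changed into one with at most $N^2$ splitting agents, keeping the tally and enlarging neither the support nor the width.*

*Proof.* For this proof only, identify terminal slots that lead to sinks with equal score vectors. Both moves still preserve the inflow of each terminal slot, and hence the tally. Apply them until the flow is layered. This takes at most $|A|$ moves.

Now go through the components in order, maintaining a pool that initially contains the at most $N$ terminal slots. For each component, remove its slots from the pool and add the agents corresponding to its edges. By the order, every removed slot is present. Since the component is a tree, the pool shrinks by one. So there are at most $N$ components, each with fewer than $N$ edges. ∎

An arc of the support is *open* if it is a splitting arc or the end of its head is a splitting agent. The flow on an open arc is at most the width. For a flow $\varphi$ of width at most $2$, define its *envelope* by
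$$\hat\varphi(a)=\begin{cases}2&\text{if $a$ is open,}\\ \varphi(a)&\text{otherwise.}\end{cases}$$
Thus $\varphi\le\hat\varphi$. Shrinking the support never opens an arc, which gives the following.

**Observation 1.** *Let $\varphi'$ be a random flow supported within the support of $\varphi$, where both have width at most $2$. Suppose that $\varphi'(a)\le2$ on the open arcs of $\varphi$ and that $\mathbb E\varphi'(a)=\varphi(a)$ on all other arcs. Then $\mathbb E\hat\varphi'\le\hat\varphi$.*

Next, we equalize the loads of almost all splitting agents. Given $c$, call a splitting agent *full* if its load is exactly $c$.

**Lemma 2.** *Let $\varphi$ have width at most $c\le2$. In expected polynomial time, one can sample a layered flow $\xi$ of width at most $c$, supported within the support of $\varphi$, such that $z(\xi)=z(\varphi)$, all but at most $m$ splitting agents are full, and $\mathbb E\hat\xi\le\hat\varphi$.*

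*Proof.* Suppose that the current flow has $k$ splitting agents, $f$ of which are full. Consider the directions in $\mathbb R^{2k}$ that preserve (1), the tally, and the loads of the full agents. These are described by $k+m+f$ homogeneous equations.

If a nonzero direction exists, consider moving along it forwards or backwards until an arc leaves the support or another agent becomes full. Both step lengths are positive, and they are finite because the graph is acyclic. Choose one of the two steps at random so that the expected change is zero.

If no such direction exists, then $k-f\le m$. Moreover, $H$ is a forest, since a cycle move would give such a direction. If the flow is layered, stop. Otherwise, apply a sawtooth move.

The support shrinks at most $|A|$ times, and in between every move increases $f$. So there are polynomially many moves. A sawtooth move changes only open arcs, so Observation 1 applies to every move. ∎

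### 3.2 Rounding with Small Total Variation

A splitting agent is a *bottom agent* if both of its arcs have terminal slots. *Fixing* it means putting its entire load on one of these arcs. This changes no splitting arc of another agent, and it changes each tally by at most the agent's load.

A bottom agent exists whenever some agent splits. Applying Lemma 1 and fixing bottom agents one at a time therefore proves the bound $N^2$ in Theorem 1. For the other bound, we fix agents in coordinated groups. Let $\Lambda=8m+4$.

**Lemma 3.** *Let $\xi$ be a layered flow of width at most $c\le2$ in which all but at most $m$ splitting agents are full. One can sample a martingale of flows $\xi=\varphi_0,\varphi_1,\dots,\varphi_T$ such that $\varphi_T$ is confluent and:*

1. *$\varphi_t$ arises from $\varphi_{t-1}$ by fixing a nonempty set $L_t$ of bottom agents;*
2. *$\|z(\varphi_t)-z(\varphi_{t-1})\|_\infty\le2$;*
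3. *$\mathbb E\sum_t|\varphi_t(a)-\varphi_{t-1}(a)|\le\Lambda\,\xi(a)$ for every arc $a$.*

*Proof.* Slots and $\tilde w$ refer to $\xi$ throughout this proof. Process the components of $H$ in order. When we reach a component, each of its slots is terminal or an agent that is already fixed. By induction, each slot $u$ leads along a final path to a sink, whose score vector we denote by $b(u)$. Hence the edges of the component are bottom agents of the current flow, and their arcs still carry the flow given by $\xi$.

First fix the agents of the component that are not full, one per step. Such an agent $v$ chooses its arc $a$ with probability $\xi(a)/\xi(v)$. Deleting the edges of these agents cuts the component into trees. We use one step for each tree that has an edge.

Let $Y$ be the set of slots of such a tree. Let $i_u\le c$ be the flow that the agents of its edges send to the slot $u$, and put $\delta_u=1-i_u/c\ge0$. There are $|Y|-1$ edges, all full, so $\sum_{u\in Y}\delta_u=1$. Choose a root $r$ with probability $\delta_r$, and let each edge send its load to the endpoint farther from $r$.

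To compute the marginals, let $a$ be an arc of an agent $v$ whose edge lies in the tree. Let $Y'$ be the side of $\bar v$ that does not contain the slot of $a$. Then $a$ is chosen exactly if $r\in Y'$, which has probability
$$\sum_{u\in Y'}\delta_u=|Y'|-(|Y'|-1)-\frac{c-\xi(a)}c=\frac{\xi(a)}c.$$
So every step preserves the flow in expectation.

In a tree step, every slot except $r$ is chosen by exactly one edge. The inflow of $u$ thus changes by $c\delta_u$ for $u\ne r$, and by $c\delta_r-c$ for $u=r$. The tally changes by $c\big(\sum_u\delta_ub(u)-b(r)\big)$. This proves (2) for tree steps, and for the other steps it is immediate.

For (3), it suffices to consider a splitting arc $a$ of $\xi$. The claim for the other arcs follows by the triangle inequality and the description after (1). Since the steps have mean zero, the expected total variation is twice the expected sum of the increases.

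Call a tree step *clean* if all its nonterminal slots are full and receive no splitting arc from an agent that is not full. Each agent that is not full has a step of its own and spoils at most three tree steps. So all but at most $4m$ steps are clean. In any single step, the expected increase on $a$ is at most $\mathbb E\varphi_t(a)=\xi(a)$. We use this bound for the steps that are not clean and for the step that fixes the tail of $a$. Before that step, the flow on $a$ does not change.

In a clean step, (1) gives $c\delta_u=\tilde w(u)$ for every nonterminal slot $u$. A clean step after the tail of $a$ is fixed therefore increases the flow on $a$ by at most the sum of $\tilde w(u)$ over its nonterminal slots $u$ whose final path uses $a$. Terminal slots do not contribute, as their paths contain no splitting arc of $\xi$.

Each slot belongs to at most one tree, and in $\varphi_T$ the supply $\tilde w(u)$ follows the final path of $u$. Hence these increases sum to at most $\varphi_T(a)$, whose expectation is $\xi(a)$. In total, the expected variation is at most $2(4m+2)\xi(a)$. ∎

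We also need to fix an arbitrary set of bottom agents.

**Lemma 4.** *In a flow of width at most $2$, any set of bottom agents can be fixed at random such that the flow is preserved in expectation and each tally changes by at most $2m$.*

*Proof.* Each of these agents can shift flow between its two arcs independently of the others. While more than $m$ of them split, some nonzero combination of shifts preserves the tally. Move along it with mean zero until one more agent is fixed. Fix the last at most $m$ agents with probabilities proportional to their arc flows. ∎

### 3.3 Correcting Errors

Set
$$Q=2\lceil m\log_2(1+2mN^4)\rceil,\qquad\eta=\frac1{3\Lambda Q},\qquad\rho=624\Lambda^2Q^2.$$
Let $c_q=1+16\eta(q-1)$. Since $\Lambda\ge12$, we have $c_{Q+1}\le2$.

The algorithm applies Lemma 1 and then runs phases $q=1,\dots,Q$. Phase $q$ receives a flow of width at most $c_q$ and proceeds as follows.

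1. **Prepare.** Apply Lemma 2 with $c=c_q$ to obtain $\xi$.
2. **Round.** Generate $\varphi_0,\varphi_1,\dots$ by Lemma 3. For arc capacities $\kappa\ge\varphi_t$, let
$$d_t(\kappa)=\min_{\text{flows }\psi\le\kappa}\big\|z\big((1-\eta)\varphi_t+\eta\psi\big)-z(\xi)\big\|_\infty.$$
Stop at the first $t$ with $d_t(2\hat\varphi_t)>\rho$. If there is no such $t$, return $\varphi_T$.
3. **Correct.** Find the least $\theta\ge0$ for which the capacities
$$\kappa(a)=2\hat\varphi_t(a)+\min\{\theta,\,2\hat\varphi_{t-1}(a)\}$$
satisfy $d_t(\kappa)\le\rho+2$, together with a flow $\psi\le\kappa$ witnessing this. Put $\varphi'=(1-\eta)\varphi_t+\eta\psi$. Use Lemma 4 to fix the agents of $L_t$ that split in $\varphi'$. Pass the resulting flow $\varphi''$ to the next phase.

If all $Q$ phases end with a correction, the attempt fails and we restart.

**Lemma 5.** *Every phase is well defined, changes each tally by at most $2\rho$, and multiplies the envelope by at most $1+1/Q$ in expectation. If phase $q$ ends with a correction, then $d_t(\kappa)>\rho$, the width of $\varphi''$ is at most $c_{q+1}$, and, conditioned on everything up to the choice of $\psi$, we have $\mathbb E\hat\varphi''\le\kappa$.*

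*Proof.* Suppose first that $\varphi_T$ is returned. It is the only flow bounded by $2\hat\varphi_T=2\varphi_T$, so each tally has changed by at most $\rho$.

Now consider a correction. We have $t\ge1$, since $d_0(2\hat\xi)=0$. From $d_{t-1}(2\hat\varphi_{t-1})\le\rho$ and Lemma 3(2), we get $d_t(\kappa)\le\rho+2$ for large $\theta$. As the value of a linear program, $d_t(\kappa)$ is continuous in $\theta$. So the least $\theta$ exists, and either $\theta=0$ or $d_t(\kappa)=\rho+2$. In both cases, $d_t(\kappa)>\rho$.

The support of $\varphi'$ lies within that of $\varphi_{t-1}$. Hence every agent $v$ that splits in $\varphi'$ also splits in $\varphi_{t-1}$, and is a bottom agent if it lies in $L_t$. Such an agent has $\varphi_t(v)\le c_q$, and each of its two arcs has capacity at most $8$. So $\varphi'(v)\le c_q+16\eta=c_{q+1}$. Lemma 4 applies and does not increase the width. Each tally changes by at most $\rho+2+2m\le2\rho$ during the phase.

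Step $t$ and Lemma 4 change only arcs that leave $L_t$ or lie on the paths from there to the sinks. None of these arcs leads to a splitting agent. Hence $\varphi''$ and $\varphi_t$ have the same open arcs. On all other arcs, $\mathbb E\varphi''=\varphi'$. Since $\kappa\ge2\hat\varphi_t$, we obtain
$$\mathbb E\hat\varphi''\le(1-\eta)\hat\varphi_t+\eta\kappa.$$
The right-hand side is at most $\kappa$. It is also at most $(1+\eta)\hat\varphi_t+2\eta\hat\varphi_{t-1}$.

It remains to average over the rounding steps, given $\xi$. By Observation 1, their envelopes form a supermartingale. So the expected envelope when step 2 stops or returns is at most $\hat\xi$. Moreover, for every index $i$,
$$\hat\varphi_i(a)\le\hat\xi(a)+\sum_j|\varphi_j(a)-\varphi_{j-1}(a)|.$$
Lemma 3(3) thus gives $\mathbb E\max_i\hat\varphi_i\le(1+\Lambda)\hat\xi$. The expected envelope at the end of the phase is therefore at most
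$$\big(1+\eta+2\eta(1+\Lambda)\big)\hat\xi\le(1+3\eta\Lambda)\hat\xi=(1+1/Q)\hat\xi.$$
By Lemma 2, the preparation does not increase the expected envelope. ∎

### 3.4 Bounding the Number of Corrections

Let $\xi_q$ be the prepared flow of phase $q$. Let $e_q=z(\varphi_t)-z(\xi_q)$ be the error when its rounding stops or returns. If the algorithm has returned before phase $q$, let $\xi_q$ be the returned flow and regard the phase as having no steps.

The next lemma is the core of the proof. A correction occurs because the tally can no longer be moved far in some direction. Large later fluctuations in that direction could be assembled into a flow that does move it far.

**Lemma 6.** *Suppose that phase $p$ ends with a correction, and condition on everything up to the choice of $\psi$. There is a vector $\mu_p$ with $\|\mu_p\|_1\le1/\rho$ and $\langle\mu_p,e_p\rangle=-1$ such that*
$$\mathbb E\langle\mu_p,e_q\rangle^2\le\frac1{8Q}\qquad\text{for all }p<q\le Q.$$

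*Proof.* Let $\varphi$ be the flow at which the rounding of phase $p$ stopped, and let $\kappa$ be the capacities of its correction. By Lemma 5, the convex set
$$\{e_p+\eta(z(\chi)-z(\varphi)):\chi\le\kappa\text{ is a flow}\}$$
has $\ell_\infty$-distance more than $\rho$ from the origin. So there is a vector $\lambda$ with $\|\lambda\|_1=1$ whose inner product with every point of this set is at most $-\rho$. Taking $\chi=\varphi$ gives $\langle\lambda,e_p\rangle\le-\rho$.

The vector $\mu=\mu_p=\lambda/|\langle\lambda,e_p\rangle|$ has the first two properties and satisfies
$$\langle\mu,z(\chi)-z(\varphi)\rangle\le1/\eta\qquad\text{for all flows }\chi\le\kappa.\tag{2}$$

Let $\varphi_0,\varphi_1,\dots$ now denote the flows generated in phase $q$ until its rounding stops. Put $X_t=\langle\mu,z(\varphi_t)-z(\varphi_{t-1})\rangle$ and
$$\Psi=\mathbb E\Big[\xi_q+\frac1\Lambda\sum_t\operatorname{sign}(X_t)\,(\varphi_t-\varphi_{t-1})\Big].$$
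Then $\Psi$ satisfies flow conservation, and Lemma 3(3) gives $0\le\Psi\le2\,\mathbb E\xi_q$. By Lemmas 2 and 5,
$$\mathbb E\xi_q\le\mathbb E\hat\xi_q\le(1+1/Q)^Q\kappa\le3\kappa.$$
Since $\varphi\le\kappa/2$, the flow $\varphi+(\Psi-\varphi)/12$ is bounded by $\kappa$. So (2) yields $\langle\mu,z(\Psi)-z(\varphi)\rangle\le12/\eta$.

Lemma 5 also gives $\|z(\xi_p)-z(\xi_q)\|_\infty\le2\rho Q$. Therefore
$$\begin{aligned}\frac1\Lambda\,\mathbb E\sum_t|X_t|&=\langle\mu,z(\Psi)-\mathbb Ez(\xi_q)\rangle\\&=\langle\mu,z(\Psi)-z(\varphi)\rangle+\langle\mu,e_p\rangle+\langle\mu,z(\xi_p)-\mathbb Ez(\xi_q)\rangle\\&\le\frac{12}\eta-1+2Q\ \le\ \frac{13}\eta.\end{aligned}$$
The $X_t$ are the increments of a stopped martingale, and $|X_t|\le2/\rho$. Hence
$$\mathbb E\langle\mu,e_q\rangle^2=\mathbb E\sum_tX_t^2\le\frac{26\Lambda}{\rho\eta}=\frac1{8Q}.\qquad∎$$

*Proof of Theorem 1.* The bound $N^2$ was shown in Section 3.2. By Lemma 5, a successful attempt has error at most $2\rho Q=O(m^5\log^3(2mN))$. We show that an attempt succeeds with probability at least $1/2$.

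Put $\mu_p=0$ if phase $p$ has no correction. Call phase $q$ *bad* if $\sum_{p<q}\langle\mu_p,e_q\rangle^2>1/2$, and *good* otherwise. By Lemma 6 and Markov's inequality, each phase is bad with probability at most $1/4$. So, with probability at least $1/2$, fewer than $Q/2$ phases are bad.

It now suffices to show that at most $Q/2$ good phases end with a correction. After Lemma 1, at most $N^2$ units of supply reach a splitting agent, and the destination of all other supply never changes. Hence $\|e_q\|_2^2\le mN^4$. Define
$$M_q=\frac{I}{2mN^4}+\sum_{p<q}\mu_p\mu_p^{\mathsf T}.$$
If phase $q$ is good, then $e_q^{\mathsf T}M_qe_q\le1$. If it also ends with a correction, the Cauchy–Schwarz inequality gives
$$1=\langle\mu_q,e_q\rangle^2\le(\mu_q^{\mathsf T}M_q^{-1}\mu_q)(e_q^{\mathsf T}M_qe_q)\le\mu_q^{\mathsf T}M_q^{-1}\mu_q.$$
Thus $\det M_{q+1}=(1+\mu_q^{\mathsf T}M_q^{-1}\mu_q)\det M_q\ge2\det M_q$. In all other phases, the determinant does not decrease. On the other hand, $\sum_p\|\mu_p\|_2^2\le Q/\rho^2\le1$, so
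$$\frac{\det M_{Q+1}}{\det M_1}\le(1+2mN^4)^m\le2^{Q/2}.$$
This proves the claim.

For the running time, an attempt makes polynomially many updates. Each requires at most solving a linear system or linear program. This includes finding $\theta$ and $\psi$. The coefficient matrices are built from the graph, the scores, and $\eta$, while the flow values occur only on the right-hand sides. Using basic solutions, each update therefore multiplies the common denominator of the flow by an integer of polynomial length. So all numbers have polynomial length, and every random choice can be sampled in expected polynomial time. ∎

## 4 Winner Determination

We now turn to the following problem.

> **Winner Determination up to $K$ Bribes**
>
> **Input:** An election graph and a linear winning condition with $m$ coordinates and scores in $\{0,\dots,B\}$.
>
> **Task:** Return a winning delegation, or correctly report that no delegation is $K$-robust.

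For $K=0$ and plurality, this is the search version of the problem that Bentert et al. [4] proved NP-hard. Section 4.1 gives an algorithm for polynomially large $K$, and Section 4.2 gives a lower bound.

### 4.1 Robust Wins

Let $N\le(B+1)^m$ be the number of distinct score vectors, and let $\Delta$ be as in Theorem 1. Set
$$L=\lceil2mB\Delta\rceil,\qquad K'=3m^2BL,\qquad K=(m+1)K'.$$

**Theorem 2.** *For this $K=O(m^4B^2\Delta)$, which is at most $O(m^{12}B^2\log^3(2B))$, Winner Determination up to $K$ Bribes can be solved by a randomized algorithm that never errs and runs in expected polynomial time.*

The bounds in Table 1 follow from the encodings in Section 2. For plurality, we use $\Delta\le N^2\le(m+1)^2$.

Robustness does not give a single width that is small compared to all margins. One inequality may depend on powerful delegates and another only on weak ones. Our relaxation therefore uses a separate scale for each coordinate. Let $S_j$ be the set of sinks with positive score in coordinate $j$.

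**Lemma 7.** *If a $K$-robust delegation exists, then there are numbers $\theta_1,\dots,\theta_m\ge0$ and a weighted family $\mathcal P$ of paths from agents to sinks such that:*

1. *the paths starting at any agent have total weight at most $1$;*
2. *for every $j$, the paths that contain a given agent and end in $S_j$ have total weight at most $\theta_j$;*
3. *the tally of $\mathcal P$ satisfies $z_j(\mathcal P)\ge\tau_j+K'\theta_j$ for every $j$.*

*In polynomial time, one can find such numbers and paths or determine that none exist.*

*Proof.* Take a $K$-robust delegation. Let $x_i$ be the voting power of direct voter $i$, and let $I_j$ be the set of direct voters whose ballot is in $S_j$. Start with $y_i=x_i$ and finish the coordinates one at a time, as follows.

For each unfinished $j$, let $t_j$ be the $K'$-th largest value $y_i$ with $i\in I_j$, or $0$ if $|I_j|<K'$. Finish a coordinate with smallest $t_j$ by setting $\theta_j=t_j$ and replacing $y_i$ by $\min\{y_i,\theta_j\}$ for all $i\in I_j$.

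Each round changes fewer than $K'$ values and leaves all remaining $t_{j'}$ at least $\theta_j$. So later rounds never lower a value to less than $\theta_j$. In the end, $y_i\le\theta_j$ for all $i\in I_j$. If $\theta_j>0$, equality holds for at least $K'$ of these voters.

Give weight $y_i/x_i$ to the path of every vote cast through $i$. Then (1) and (2) hold. For (3), let $X$ consist of all direct voters whose value changed and, if $\theta_j>0$, of $K'$ voters in $I_j$ with $y_i=\theta_j$. Then $|X|\le K$. The paths avoiding $X$ have weight $1$, so they contribute at least $\tau_j$ by robustness. The paths through $X$ contribute at least $K'\theta_j$.

With one flow per sink, the three conditions form a linear program of polynomial size in the flows, their supplies, and the $\theta_j$. A path decomposition of a solution gives $\mathcal P$. ∎

Rounding at a large scale could destroy an inequality with a small scale. We avoid this with a maximum flow computation, which either gives that inequality enough extra votes or separates its ballots from the part being rounded.

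*Proof of Theorem 2.* If the linear program of Lemma 7 is infeasible, report that no delegation is $K$-robust. Otherwise, number the coordinates so that $\theta_1\ge\dots\ge\theta_m$.

We construct families $\mathcal P\supseteq\mathcal P_1\supseteq\dots\supseteq\mathcal P_{m+1}=\emptyset$ such that every path of $\mathcal P_\ell$ ends in $S_\ell\cup\dots\cup S_m$. The family $\mathcal P_1$ omits only the paths with score vector zero. In round $\ell$, we also construct a confluent flow $\chi^*_\ell$ with supplies at most $1$. It uses only vertices of $\mathcal P_\ell$, uses no vertex of $\mathcal P_{\ell+1}$, and satisfies
$$z_j(\chi^*_\ell)+z_j(\mathcal P_{\ell+1})\ge z_j(\mathcal P_\ell)-3mBL\theta_j\qquad\text{for all }j.\tag{3}$$

**Construction.** Write $\theta=\theta_\ell$, and let $\psi$ be the flow formed by $\mathcal P_\ell$. By Lemma 7(2), every agent has load at most $m\theta$. If $\theta=0$, there is nothing to do. Otherwise, let $R=S_\ell\setminus\bigcup_{j>\ell}S_j$.

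Restrict the graph to the support of $\psi$. Replace each agent by an arc of capacity $2m\theta$ whose tail holds the agent's supply, and give all other arcs infinite capacity. To the residual network of $\psi$, add:

- a source, with an arc of capacity $\psi(s)$ to every $s\in R$;
- a vertex $j$ for every $j>\ell$, with an arc of infinite capacity from every $s\in S_j$;
- a target, with an arc of capacity $L\theta$ from every vertex $j$.

Compute a maximum flow from the source to the target. Its value is at most $mL\theta$. Adding it to $\psi$ gives a flow $\psi'$ with the same supplies and with agent loads at most $2m\theta$. The sinks in $R$ lose at most $mL\theta$ load in total, and no other sink loses load.

Let $U$ be the set of vertices reachable from the source in the final residual network. Since $U$ is a minimum cut, the following facts hold.

- **(a)** No arc with positive flow in $\psi'$ enters $U$.
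- **(b)** Apart from added arcs, only the arcs of a set $X$ of agents leave $U$. Each had residual capacity at least $m\theta$ with respect to $\psi$, so $|X|\le L$.
- **(c)** Every $s\in R\setminus U$ has $\psi'(s)=0$, because its arc from the source is saturated.
- **(d)** Let $j>\ell$. If $j\notin U$, then $S_j\cap U=\emptyset$. If $j\in U$, then its arc to the target is saturated and all its inflow comes from $U$. In that case, the sinks in $S_j\cap U$ gain at least $L\theta$ load in total.

Decompose $\psi'$ into paths and cycles, and let $\chi$ consist of the paths that end in $U$. By (a), they lie entirely in $U$. Let $\mathcal P_{\ell+1}$ consist of the paths of $\mathcal P_\ell$ that avoid $X$ and end outside $U\cup R$. By (b), they avoid $U$ and thus share no vertex with $\chi$.

Apply Theorem 1 to $\chi$ with the scores divided by $B$, and call the result $\chi^*_\ell$. This changes each tally by at most $2mB\Delta\theta\le L\theta$.

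**Loss in one round.** Let $j\le\ell$. By (c), the total load missing at $R$ is at most $mL\theta$. The paths through $X$ have total weight at most $mL\theta$ as well. Including the rounding error, coordinate $j$ loses at most $2mBL\theta+L\theta\le3mBL\theta_j$.

Now let $j>\ell$. The sinks in $R$ have score zero in this coordinate. By Lemma 7(2), the paths through $X$ contribute at most $BL\theta_j$. If $j\notin U$, then $z_j(\chi)=0$, so rounding loses nothing. If $j\in U$, then the gain in (d) pays for the rounding error. This proves (3).

**The delegation.** Summing (3) over all rounds and using Lemma 7(3) gives
$$\sum_\ell z_j(\chi^*_\ell)\ge\tau_j+K'\theta_j-3m^2BL\theta_j=\tau_j.$$
The flows $\chi^*_\ell$ are pairwise vertex-disjoint. Let every agent with positive load in one of them select its arc in that flow. Let every other agent select the first arc of a shortest path to a sink. This creates no cycle, since a vote that reaches one of the flows follows it to a sink.

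All supplies are at most $1$ and all scores are nonnegative, so this delegation is winning. We have solved one linear program and at most $m$ maximum flow problems, and applied Theorem 1 at most $m$ times. ∎

### 4.2 Fragile Wins

We now show that a polynomial dependence on $m$ is needed. The *discrepancy* of a set system is the minimum, over all assignments of signs $\pm1$ to its elements, of the largest absolute sum over a set.

Charikar et al. [5] proved the following. For some constant $\beta>0$, given $O(k)$ sets on $k$ elements, it is NP-hard to distinguish discrepancy $0$ from discrepancy at least $\beta\sqrt k$.

**Proposition 1.** *There is a constant $\gamma>0$ such that it is NP-hard to distinguish instances with a $\lfloor\gamma\sqrt m\rfloor$-robust delegation from instances without a winning delegation. This holds for Condorcet winners and for majorities on $m$ issues, even on acyclic election graphs with maximum outdegree two.*

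*Proof.* Under both conditions, every vector in $\{0,1\}^m$ is the score vector of some ballot. Take a set system as above. We may assume that all sets have even size, as otherwise the discrepancy is not zero.

Introduce coordinates $(F,+)$ and $(F,-)$ for each set $F$, so that $m=O(k)$. Choose $\gamma$ small enough that $K=\lfloor\gamma\sqrt m\rfloor$ satisfies $K<\beta\sqrt k/2$ and $K\le k$.

For each element $i$, create an agent with arcs to two ballots $i^+$ and $i^-$. The ballot $i^\sigma$ scores $1$ exactly in the coordinates $(F,\sigma)$ with $i\in F$. Add $3k+1$ agents with fixed ballots such that exactly $2k+1-|F|/2+K$ of them score $1$ in each coordinate $(F,\sigma)$. There are $4k+1$ agents in total, so every threshold is $2k+1$. Delegations correspond to assignments of signs.

If the discrepancy is zero, some delegation has tally $2k+1+K$ in every coordinate. Every agent has voting power one, so this delegation is $K$-robust.

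If the discrepancy is at least $\beta\sqrt k$, then every assignment has a set $F$ and a sign $\sigma$ that occurs at most $|F|/2-\beta\sqrt k/2$ times in $F$. The tally in coordinate $(F,\sigma)$ is then less than $2k+1$, so no delegation wins. ∎

## 5 Conclusion and Future Work

We have connected winner determination with delegation bribery. For linear winning conditions with scores in $\{0,\dots,B\}$, a winning delegation can be found efficiently whenever some win survives $\operatorname{poly}(m,B)$ bribes. The underlying rounding theorem also applies to fractional delegation rules directly: if their width is $C$, a single ordinary delegation reproduces all $m$ tallies up to $C\cdot\operatorname{poly}(m,B)$. Several questions remain.

First, our exponents and constants are far too large for practical use, and we have not optimized them. Is $O(\sqrt m)$ robustness enough when the scores are $0$ or $1$? Can the algorithm be derandomized?

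Second, our rounding preserves tallies but does not bound the largest voting power in the result. Controlling both could lead to an algorithm whose output is itself robust.

Third, winning under Copeland or an elimination rule is a disjunction of many linear conditions. Theorem 2 applies to each condition separately, and it is open whether robust wins under these rules can be detected efficiently.

## References

[1] S. Alouf-Heffetz, T. Inamdar, P. Jain, Y. More, N. Talmon. Controlling delegations in liquid democracy. arXiv:2403.07558, 2024.

[2] I. Bárány, V. S. Grinberg. On some combinatorial questions in finite-dimensional spaces. *Linear Algebra and its Applications* 41, 1981.

[3] J. Beck, T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics* 3(1), 1981.

[4] M. Bentert, N. Boehmer, M. Rymar, H. Tannenberg. Who won? Winner determination and robustness in liquid democracy. arXiv:2205.05482, 2022.

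[5] M. Charikar, A. Newman, A. Nikolov. Tight hardness results for minimizing discrepancy. *SODA*, 2011.

[6] J. Chen, R. D. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram, A. Vetta. (Almost) tight bounds and existence theorems for single-commodity confluent flows. *Journal of the ACM* 54(4), 2007.

[7] J. Chen, R. Rajaraman, R. Sundaram. Meet and merge: Approximation algorithms for confluent flows. *Journal of Computer and System Sciences* 72(3), 2006.

[8] V. Dani, T. P. Hayes, S. M. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.

[9] R. Gandhi, S. Khuller, S. Parthasarathy, A. Srinivasan. Dependent rounding and its applications to approximation algorithms. *Journal of the ACM* 53(3), 2006.

[10] P. Gölz, A. Kahng, S. Mackenzie, A. D. Procaccia. The fluid mechanics of liquid democracy. arXiv:1808.01906, 2018.

[11] M. T. Hajiaghayi, M. JafariRaviz, A. Kaviani, S. Mohammadkhani. Breaking the exponential barrier: The first polynomial-time algorithm for the Győri–Lovász theorem. arXiv:2608.30945, 2026.

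[12] G. Tyrovolas, A. Constantinescu, E. Elkind. Unravelling expressive delegations: Complexity and normative analysis. arXiv:2312.11932, 2023.

[13] M. Utke, U. Schmidt-Kraepelin. Anonymous and copy-robust delegations for liquid democracy. arXiv:2307.01174, 2023.
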